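\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{corollary}[theorem]{{\sc Corollary}}
\newtheorem{remark}[theorem]{{\sc Remark}}
\newtheorem{example}[theorem]{{\sc Example}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ut}{\underline{t}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\title{Approximate maximum likelihood estimation for diffusions without regularity in the parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
{\bf Abstract.} For a scalar diffusion observed on $[0,T]$ with mesh $\delta$, we compare the maximizer of the Euler likelihood with the continuous-time maximum likelihood estimator of the drift. The model is an arbitrary closed set of drift functions whose derivatives in the state variable up to order ten are locally uniformly bounded. It may be nonconvex, singular, infinite-dimensional and misspecified. For fixed $T$ we prove that, almost surely, the continuous-time estimator is unique on the visited interval, the log-likelihood falls off at least quadratically around it, and the estimator responds linearly to small perturbations of the likelihood. Consequently, in every such model the two estimators differ by $O_\Pb(\sqrt\delta)$, and the normalized difference has a mixed normal limit that can be simulated from the sample. For ergodic diffusions we obtain the rate $\delta+\sqrt{\delta/T}$ under a norm comparison condition, again with no differentiability in the parameter. The uniqueness statement is false for planar diffusions.

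\medskip
{\bf Key words.} diffusion processes, discrete observation, nonregular models, quadratic growth, Alexandrov's theorem
\par}

\section{Introduction}

Consider a diffusion $X$ in an open interval $E\subseteq\R$, given by
\begin{equation}\label{sde}
dX_t=\mu_0(X_t)\,dt+\sqrt\sigma\,b(X_t)\,dW_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a standard Brownian motion, $\sigma>0$, and $b$ is known. The drift is to be estimated within a set $\M$ of functions, usually written as $\{\mu(\cdot,\vartheta):\vartheta\in\Theta\}$. A complete record of the path on $[0,T]$ would give the maximum likelihood estimator (MLE). From observations on a grid of mesh $\delta$ one computes instead the approximate maximum likelihood estimator (AMLE), in which the integrals of the likelihood are replaced by Euler sums. We ask for which models this replacement is harmless, and what error it produces.

For fixed $T$, the bound $O_\Pb(\sqrt\delta)$ on the difference has been obtained under successively weaker conditions on the map $\vartheta\mapsto\mu(\cdot,\vartheta)$, $\vartheta\in\R^d$. Le Breton \cite{LB} treated linear maps. Huzak treated analytic maps in his thesis, and maps with $d+3$ derivatives in \cite{H}. A mixed normal limit was found by Lubura Strunjak and Huzak \cite{LH}, and extended to vector diffusions in \cite{HLV}. Stability of the MLE under perturbations of the path is studied in \cite{DFM} for drifts linear in the parameter. For smooth ergodic models, efficiency of discrete-time estimators is classical (see \cite{FZ,K}).

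The nonlinear results for fixed $T$ are conditional. They assume that the continuous-time likelihood has a unique, interior, nondegenerate maximum (hypothesis (H4a) in \cite{H}, A6 in \cite{HLV}). This concerns a random nonconcave function, and no law of large numbers is available to check it. The proofs then expand the score in $\vartheta$. They do not cover maxima on the boundary, overparametrized families such as neural networks, or nonparametric classes.

We show that none of this structure is needed. For an arbitrary closed set $\M$ of drifts that are uniformly smooth in the state variable, and for every $T$ and $x_0$, we prove: (1.) almost sure uniqueness of the MLE on the visited interval, with quadratic growth of the likelihood gap; (2.) almost sure existence of a linear operator that plays the role of the inverse observed information, although $\M$ need not have a tangent space; (3.) the rate $\sqrt\delta$, a mixed normal limit, and a valid resampling scheme for the discretization error. For ergodic diffusions we prove (4.) the rate $\delta+\sqrt{\delta/T}$, in place of the rate $\sqrt\delta$ of \cite{H}, for a class of models that includes arbitrary compact subsets of linear families.

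For fixed $T$ we use ten derivatives of the drift in the state variable, where \cite{H} uses two. Thus the hypotheses are not nested, and we do not claim that ten is the least possible number.

The idea is to differentiate in the path instead of the parameter. The maximized log-likelihood is a supremum of uniformly smooth functionals of the path, so it is semiconvex. Related arguments are known to give uniqueness of random maximizers \cite{KP,C}. In finite dimension, Alexandrov's theorem gives almost everywhere differentiability of the projection onto any closed set \cite{A}, and generic nondegeneracy of convex programs \cite{DL}. Our main difficulty is that derivatives in the path directly control only a weak norm of the drift, in which the discretization error is unbounded, and interpolation to a stronger norm loses the exponent two. Theorem \ref{core} recovers it by a second, localized application of the argument at every dyadic time scale.

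Sections 2 and 3 fix the notation and the estimators. Section 4 states the results, Section 5 contains examples, and Section 6 the proofs. Proofs of the lemmas are collected in the Appendix.

\section{Notations}

For an interval $I$ we write $\|u\|_I=\sup_I|u|$, and $I^\lambda$ is the closed $\lambda$-neighborhood of $I$. Sobolev spaces are denoted by $W^{k,p}$. The range of a path $\omega$ on $[0,T]$ is $I(\omega)$, and $I_T:=I(X)$. We put
\[q:=26/25,\qquad \B:=W^{2,q}(I_T).\]
This space is reflexive and compactly embedded in $C^1(I_T)$. In statements about measurability or convergence in law, $I_T$ is identified with $[0,1]$ by the increasing affine map. A linear operator $H:\B^*\to\B$ is called symmetric and nonnegative if the form $(a,a')\mapsto a(Ha')$ is.

A subdivision $0=t_0<\dots<t_n=T$ has mesh $\delta=\delta_{n,T}$, and $\Delta_i$ denotes the increment over $[t_i,t_{i+1}]$. For $t\in[t_i,t_{i+1})$ we put $\ut=t_i$ and $\bar t=t_{i+1}$. Positive constants $c$ and $C$ may change from line to line.

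\section{Estimation method}

For $u\in C^1(I_T)$ let
\[S_T(u):=\int_{x_0}^{X_T}u(x)\,dx-\frac\sigma2\int_0^T(b^2u')(X_t)\,dt.\]
By It\^o's formula this is a version of $\int_0^Tu(X_t)\,dX_t$, defined for all $u$ at once. Up to terms and positive factors free of $\mu$, the continuous-time and the Euler log-likelihoods are
\begin{align*}
\ell_T(\mu)&=S_T(\mu/b^2)-\frac12\int_0^T\frac{\mu^2}{b^2}(X_t)\,dt,\\
\ell_{n,T}(\mu)&=\sum_{i=0}^{n-1}\frac{\mu}{b^2}(X_{t_i})\Delta_iX-\frac12\sum_{i=0}^{n-1}\frac{\mu^2}{b^2}(X_{t_i})\Delta_it.
\end{align*}
The MLE $\hat\mu_T$ and the AMLE $\hat\mu_{n,T}$ are any measurable global maximizers of these functions over $\M$. Under our assumptions both functions are continuous on a compact metric space. Hence such maximizers exist, and $\hat\mu_{n,T}$ can be chosen as a function of the sample.

To estimate the discretization error we perturb the criterion at random, in the spirit of \cite{JYW}. Let $\hat\sigma_n$ be a consistent estimator of $\sigma$, for instance $\sum(\Delta_iX)^2/\sum b^2(X_{t_i})\Delta_it$. Let $Z_i$ be independent standard normal variables, independent of $X$. We denote by $\hat\mu^*_{n,T}$ a measurable maximizer over $\M$ of
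\begin{equation}\label{boot}
\ell_{n,T}(\mu)+\frac{\hat\sigma_n}{\sqrt2}\sum_{i=0}^{n-1}\big(b^2(\mu/b^2)'\big)(X_{t_i})\,Z_i\,\Delta_it.
\end{equation}

\section{Main results}

\subsection{\em Fixed maximal observational time case}

We make two assumptions.\medskip

{\sc (H1a):} $\mu_0$ is Borel and locally bounded, $b\in C^{11}(E)$, $b>0$, and $X$ is a solution of (\ref{sde}) that stays in $E$.\medskip

{\sc (H2a):} $\M$ is nonempty, closed under locally uniform convergence, and bounded in $W^{10,\infty}(K)$ for every compact interval $K\subset E$.\medskip

We do not require $\mu_0\in\M$. For a parametrized family satisfying the bounds in {\sc (H2a)}, closedness holds as soon as $\Theta$ is compact and each $\mu(x,\cdot)$ is continuous.

\begin{theorem}\label{structure}
Assume {\sc (H1a-2a)} and fix $T>0$. The following holds almost surely.

(i) There is a random $c>0$ such that
\[\ell_T(\hat\mu_T)-\ell_T(\mu)\ge c\,\|\mu-\hat\mu_T\|_\B^2\quad\mbox{for all }\mu\in\M.\]
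In particular, all maximizers of $\ell_T$ coincide on $I_T$.

(ii) There is a bounded, symmetric, nonnegative linear operator $H:\B^*\to\B$, depending measurably on the path, with the following property. Let $\varepsilon_n\downarrow0$, let $a_n\to a$ in $\B^*$, and let $R_n:\M\to\R$ satisfy $|R_n(\mu)-R_n(\hat\mu_T)|\le o(\varepsilon_n)\|\mu-\hat\mu_T\|_\B$ uniformly in $\mu$. If $\mu_n$ maximizes $\ell_T+\varepsilon_na_n+R_n$ over $\M$, then
\[(\mu_n-\hat\mu_T)/\varepsilon_n\to Ha\quad\mbox{in }C^1(I_T).\]
\end{theorem}

Let $W'$ be a Brownian motion independent of $(X,W)$, and put
\begin{align*}
\xi_n(v)&:=\sum_{i=0}^{n-1}\frac v{b^2}(X_{t_i})\Delta_iX-S_T(v/b^2),\\
\xi(v)&:=\frac\sigma{\sqrt2}\int_0^T\big(b^2(v/b^2)'\big)(X_t)\,dW'_t.
\end{align*}
Given $X$, the process $\xi$ has a version that is a centered Gaussian element of $\B^*$ (see Section 6.1).

\begin{theorem}\label{fixed}
Assume {\sc (H1a-2a)}, fix $T>0$, and let $\delta=\delta_{n,T}\to0$.

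(i) For arbitrary subdivisions, $\|\hat\mu_{n,T}-\hat\mu_T\|_\B=O_\Pb(\sqrt\delta)$, and
\[\hat\mu_{n,T}-\hat\mu_T=H\xi_n+o_\Pb(\sqrt\delta)\quad\mbox{in }C^1(I_T).\]

(ii) For equidistant subdivisions, $\delta^{-1/2}(\hat\mu_{n,T}-\hat\mu_T)$ converges stably in law in $C^1(I_T)$ to the mixed normal element $H\xi$.

(iii) For equidistant subdivisions, the conditional law of $\delta^{-1/2}(\hat\mu^*_{n,T}-\hat\mu_{n,T})$ given $X$ converges weakly, in probability, to the conditional law of $H\xi$ given $X$.
\end{theorem}

By (iii), the limit law can be simulated by repeated maximization of (\ref{boot}), with no knowledge of $H$. To pass from the drift to a parameter one needs only an identifiability condition. The next corollary is immediate from the first parts of the two theorems.

\begin{corollary}\label{param}
Assume {\sc (H1a-2a)} for $\M=\{\mu(\cdot,\vartheta):\vartheta\in\Theta\}$, $\Theta\subset\R^d$. Suppose that $|\vartheta-\vartheta'|\le C_K\|\mu(\cdot,\vartheta)-\mu(\cdot,\vartheta')\|_K$ for each nondegenerate compact interval $K\subset E$. Then the MLE $\hat\vartheta_T$ is a.s.\ unique, and the AMLE satisfies $\hat\vartheta_{n,T}-\hat\vartheta_T=O_\Pb(\sqrt\delta)$. Almost surely, if $\hat\vartheta_T$ is an interior point at which the log-likelihood is twice differentiable, then its Hessian there is negative definite.
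\end{corollary}

\begin{remark}{\rm
For a smooth model with a unique, interior, nondegenerate maximum, the implicit function theorem gives $Ha=\sum_{i,j}\partial_i\mu\,[(-D^2\ell_T)^{-1}]_{ij}\,a(\partial_j\mu)$, evaluated at $\hat\vartheta_T$. This is the limit of \cite{LH}. In general $H$ may vanish, as it does for finite $\M$. Suppose, however, that $\M$ contains a two-sided curve through $\hat\mu_T$, of class $C^2$ in $\B$, whose tangent $v$ is not a multiple of $b^2$ on $I_T$. Then formula (\ref{Hdef}) below gives $a(Ha)\ge c\,a(v)^2$. Hence $H\xi\ne0$ a.s., and the rate $\sqrt\delta$ is exact.}
\end{remark}

\subsection{\em Ergodic diffusions case}

Let ${\cal A}u=\mu_0u'+\frac\sigma2b^2u''$.\medskip

{\sc (H1b):} $b\in C^4(E)$, $b>0$, $\mu_0\in\M$, and $X$ is positive recurrent in $E$ with invariant probability $\pi$.\medskip

{\sc (H2b):} $\M$ is a compact subset of a separable Hilbert space $(\V,\|\cdot\|)$ that is continuously embedded in $C^4(E)$. Let $k(x)\in\V$ represent evaluation at $x$. For both $Z=k$ and $Z=k/b^2$,
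\[\sup_{t\ge0}\E\big(b+\|Z\|+\|bZ'\|+\|{\cal A}Z\|\big)^4(X_t)<\infty.\]

{\sc (H3b):} $\|\mu-\tilde\mu\|\le C\|(\mu-\tilde\mu)/b\|_{L^2(\pi)}$ for all $\mu,\tilde\mu\in\M$.\medskip

The embedding makes $k$ a $\V$-valued function of class $C^2$. Condition {\sc (H3b)} limits the model to parametric size, but it requires no differentiable structure.

\begin{theorem}\label{erg}
Assume {\sc (H1b-3b)}. As $T\to\infty$, for arbitrary subdivisions with $\delta=\delta_{n,T}\le1$,
\[\|\hat\mu_{n,T}-\hat\mu_T\|=O_\Pb\big(\delta+\sqrt{\delta/T}\big).\]
In particular, $\sqrt T(\hat\mu_{n,T}-\hat\mu_T)\to0$ in probability if $T\delta^2\to0$.
\end{theorem}

Thus, when $T\delta^2\to0$, the two normalized estimators have the same limit laws along every subsequence, whether or not these laws are normal.

\section{Examples}

\begin{example} Generalized logistic model. {\rm
Let $E=(0,\infty)$, $b(x)=x$ and $\mu(x,\vartheta)=(\alpha-\beta x^\gamma)x$, with true values $\beta\ge0$, $\gamma>0$. Theorems \ref{structure} and \ref{fixed} apply to every compact $\Theta\subset\R^2\times(0,\infty)$. This includes sets that meet $\{\beta=0\}$, where $\gamma$ is not identifiable. On $\{\beta\ne0\}$ the parametrization is an injective immersion into $C(K)$, because $x$, $x^{1+\gamma}$ and $x^{1+\gamma}\log x$ are linearly independent. So Corollary \ref{param} applies to compact subsets of this region. It supplies the uniqueness and nondegeneracy that are assumed for fixed $T$ in \cite{H}.}
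\end{example}

\begin{example} Networks and nonparametric classes. {\rm
On $E=\R$, condition {\sc (H2a)} holds for neural networks with a fixed architecture, a smooth activation function, and weights in any compact set. Sparsity constraints are allowed. It also holds for a closed ball of $W^{10,\infty}(\R)$ or $W^{11,2}(\R)$, and for the subsets of such balls consisting of monotone functions, or of functions with at most $m$ sign changes.}
\end{example}

\begin{example} Constrained ergodic models. {\rm
Let $E=\R$, $b=1$ and $\V=\{v:(1+x^2)^{-m}v\in W^{5,2}(\R)\}$. If $\mu_0\in\V$ and $x\mu_0(x)\le C-cx^2$, then $X$ is positive recurrent with bounded moments of all orders. Hence {\sc (H1b-2b)} hold for every compact $\M\subset\V$ containing $\mu_0$. Condition {\sc (H3b)} holds if $\M$ lies in a finite-dimensional subspace, whatever its shape near $\mu_0$. It also holds for nonlinear families that are Lipschitz from $\Theta$ into $\V$ and satisfy $|\vartheta-\vartheta'|\le C\|\mu(\cdot,\vartheta)-\mu(\cdot,\vartheta')\|_{L^2(\pi)}$.}
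\end{example}

\begin{example} Failure in the plane. {\rm
Let $X$ be a Brownian motion in $\mathbb{C}$ started at $0$. For $|y-1|\le1/10$ put
\[p_{y,\pm}(z)=|y-1|^2+2\overline{(y-1)}(z-y)+(c_y\pm z/10)(z-y)^2,\]
where $c_y$ is chosen so that $p_{y,\pm}(0)=0$. Then $|c_y|<0.3$. Hence ${\rm Re}\,p_{y,\pm}(z)\le|z-1|^2$ for $|z|\le3$, with equality exactly at $z=y$. Choose $A$ so that all $u_{y,\pm}=A+{\rm Re}\,p_{y,\pm}$ are positive for $|z|\le4$. Let $\M$ consist of the fields $\nabla\log u_{y,\pm}$, multiplied by a smooth cutoff that is supported in $|z|<4$ and equals one for $|z|\le3$. This model is compact and bounded in every $C^m$.

With positive probability $X$ stays in $|z|\le3$ and $|X_T-1|\le1/10$. Since $u_{y,\pm}$ is harmonic, the log-likelihood on this event equals $\log(u_{y,\pm}(X_T)/A)$. It has the two maximizers $(X_T,+)$ and $(X_T,-)$, and their drifts differ at $X_0$. So Theorem \ref{structure} does not extend to dimension two.}
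\end{example}

\section{Proofs}

We begin with Brownian motion. Let $\F$ be a set of functions on $\R$ that is bounded in $W^{10,\infty}(\R)$ and compact in the uniform norm. For $f\in\F$ and a continuous path $\omega$ on $[0,T]$, put $V_f=(f'+f^2)/2$, $w_f=V_f'$, and
\[L(f,\omega)=\int_{\omega_0}^{\omega_T}f(y)\,dy-\int_0^TV_f(\omega_t)\,dt,\qquad
\Gamma(f,\omega)=\max_{g\in\F}L(g,\omega)-L(f,\omega).\]
We call $g$ a maximizer if $\Gamma(g,\omega)=0$. The gap $\Gamma$ is bounded in $f$ for each $\omega$, and the functions $w_f$ are bounded in $W^{8,\infty}(\R)$.

\begin{theorem}\label{core}
For almost every path $\omega$ of a Brownian motion with a given starting point, the following holds for every maximizer $g$, with $I=I(\omega)$.

(i) $\|f-g\|^2_{W^{2,q}(I)}\le C(\omega)\,\Gamma(f,\omega)$ for all $f\in\F$.

(ii) As $\varepsilon\downarrow0$, the functions
\[\Phi_\varepsilon(a):=\max_{f\in\F}\big\{\varepsilon^{-1}a(f-g)-\varepsilon^{-2}\Gamma(f,\omega)\big\},\qquad a\in W^{2,q}(I)^*,\]
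converge pointwise to a bounded nonnegative quadratic form.
\end{theorem}

Four lemmas are needed.

\begin{lemma}\label{line}
Let $(\varphi_f)$ be a family of $C^2$ functions on $[-2s,2s]$ with $|\varphi_f'|\le Ks$, $|\varphi_f''|\le K$, and finite supremum $\psi$. Let $\Lambda(u)\in[0,\infty]$ be the infimum of all $z>0$ such that
\[(\varphi_f'(u)-\varphi_g'(u))^2\le z\,(\psi(u)-\varphi_f(u))\]
for all $f$ and all $g$ with $\varphi_g(u)=\psi(u)$. Then, for every $z>0$, the set $\{|u|\le s:\Lambda(u)>z\}$ has outer Lebesgue measure at most $CKs/z$, where $C$ is absolute.
\end{lemma}

\begin{lemma}\label{interp}
If $w\in W^{8,\infty}(\R)$ and $0<\lambda\le|I|$, then
\[\|w'\|_{I^\lambda}\le C\big(\lambda^{-1}\|w\|_I+\lambda^7\|w^{(8)}\|_\infty\big).\]
\end{lemma}

\begin{lemma}\label{loct}
Almost surely, the occupation density ${\cal L}$ of Brownian motion on $[0,T]$ is bounded and a.e.\ positive on the range $I$, and $\int_I{\cal L}^{-r}dy<\infty$ for $0<r<1$.
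\end{lemma}

\begin{lemma}\label{ode}
Let $\omega$ be a nonconstant continuous path with range $I$. Let $m\in C^1(I)$ and $Pv=v'/2+mv$. For all $v\in W^{2,q}(I)$,
\[\|v\|_{W^{2,q}(I)}\le C\Big(\|(Pv)'\|_{L^q(I)}+|v(\omega_T)|+\Big|\int_{\omega_0}^{\omega_T}v\,dy-\int_0^TPv(\omega_t)\,dt\Big|\Big),\]
where $C$ depends only on $I$, $T$ and a bound for $\|m\|_{C^1(I)}$.
\end{lemma}

{\em Proof of Theorem \ref{core} (i).} For a Lipschitz function $h\ne0$ with $h_0=0$, the derivative of $L$ in the direction $h$ is
\begin{equation}\label{dh}
\partial_hL(f,\omega)=f(\omega_T)h_T-\int_0^Tw_f(\omega_t)h_t\,dt.
\end{equation}
Let $\Lambda_h(\omega)$ be the infimum of all $z>0$ such that $(\partial_hL(f,\omega)-\partial_hL(g,\omega))^2\le z\Gamma(f,\omega)$ for all $f$ and all maximizers $g$. This function, and the sets of paths used below, are Borel by compactness of $\F$.

Brownian motion $B$ can be written as $B^\perp+\zeta h$, where $\zeta=\int h'dB/\|h'\|_2^2$ is independent of $B^\perp$ and has a density bounded by $\|h'\|_2$. Thus a bound on Lebesgue measure along every line $\omega+uh$, multiplied by $\|h'\|_2$, is a bound on probability. Lemma \ref{line}, applied on consecutive intervals of such a line, shows that $\Lambda_h<\infty$ a.s.

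Let ${\cal D}_j$ be the set of dyadic subintervals of $[0,T]$ of length $\eta_j=T2^{-j}$. For $J\in{\cal D}_j$ let $\rho_J$ be the symmetric triangular probability density on $J$. If $j\ge1$ and $J^-\in{\cal D}_{j-1}$ contains $J$, put
\[h_J=\eta_j(\rho_J-\rho_{J^-}),\qquad\Lambda_J=\Lambda_{h_J}.\]
The function $h_J$ vanishes outside the interior of $J^-$, has integral zero and has oscillation at least one. Also $|h_J|\le2$ and $\|h_J'\|_2\le C\eta_j^{-1/2}$.

For $f\in\F$ and a maximizer $g$, write $w=w_f-w_g$ and $\Gamma=\Gamma(f,\omega)$. Let $A_j$ be the step function equal to $\int w(\omega_t)\rho_J(t)\,dt$ on $J\in{\cal D}_j$. Then $A_j\to w\circ\omega$ uniformly, and by (\ref{dh}),
\begin{equation}\label{Aj}
|A_0|\le(\Lambda_{\rho_{[0,T]}}\Gamma)^{1/2},\qquad|A_j-A_{j-1}|\le\eta_j^{-1}(\Lambda_J\Gamma)^{1/2}\ \mbox{ on }J\in{\cal D}_j.
\end{equation}

Put $s_j=(j+1)\sqrt{\eta_j}$. Let $G_R$ be the set of paths whose oscillation on each $J\in{\cal D}_j$ is at most $Rs_j$, for all $j\ge0$. Almost every path belongs to some $G_R$. Fix $J\in{\cal D}_j$, $j\ge1$, and write $\eta=\eta_j$, $s=3Rs_j$. If both $\omega$ and $\omega+uh_J$ are in $G_R$, then $|u|\le2Rs_{j-1}\le s$.

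For $\omega\in G_R$ and any $f,g\in\F$, the function $\varphi(u)=L(f,\omega+uh_J)-L(g,\omega+uh_J)$ satisfies
\begin{equation}\label{slopes}
|\varphi'(u)|\le C\eta sD,\quad|\varphi''(u)|\le C\eta D\quad(|u|\le2s),\qquad D=\|w_f'-w_g'\|_{I(\omega)^{4s}}.
\end{equation}
The first bound holds because $\int h_J=0$ and $\omega+uh_J$ has oscillation at most $Cs$ on $J^-$. At $u=0$ one may replace $I(\omega)^{4s}$ by $I(\omega)$.

{\em Step 1: a bound with a weaker exponent.} Since $D\le C$, Lemma \ref{line} applies with $K=C\eta$ on every line that meets $G_R$. It gives
\[\Pb(G_R,\ \Lambda_J>z)\le Cj\eta_j/z.\]
Take $z=j^3$ and sum over $J$ and $j$. By the Borel--Cantelli lemma, a.s.\ $\Lambda_J\le C(\omega)j^3$ for all $j\ge1$ and $J\in{\cal D}_j$. For such a path in $G_R$, (\ref{Aj}) yields
\[\|w\|_I\le\|A_j\|_\infty+Rs_j\|w'\|_I\le C(\omega)j^{3/2}\eta_j^{-1}\sqrt\Gamma+Rs_j\|w'\|_I.\]
Insert this into Lemma \ref{interp} with $\lambda=C_1s_j$, where $C_1$ is so large that the term $\|w'\|_I$ can be absorbed. For any $\epsilon>0$ and all large $j$ we get
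\[\|w'\|_{I^\lambda}\le C(\omega,\epsilon)\big(\lambda^{-3-\epsilon}\sqrt\Gamma+\lambda^7\big).\]
This extends to all $\lambda>0$, because $s_{j+1}/s_j\to2^{-1/2}$ and $w'$ is bounded. Use it with $\max(\lambda,\Gamma^{1/20})$ in place of $\lambda$. With $\kappa:=8/23<7/20$ we obtain
\begin{equation}\label{weak}
\|w_f'-w_g'\|_{I(\omega)^\lambda}\le C(\omega)\big(\Gamma(f,\omega)^\kappa+\lambda^7\big)
\end{equation}
for all $\lambda\ge0$, all $f$ and all maximizers $g$. Let $G_R'$ be the set of paths in $G_R$ for which (\ref{weak}) holds with constant $R$. Almost every path belongs to some $G_R'$.

{\em Step 2: localization to near-maximizers.} In this step the constants depend on $R$, $T$ and $\F$ only. Fix $J$ as above and put
\[\beta=8/15,\qquad D_0=(\eta s^2)^\beta,\qquad\tau=\eta s^2D_0.\]
Then $\tau^\kappa=D_0$ and $s^7\le CD_0$. Consider a line in the direction $h_J$ that meets $G_R'$. Choose on it a path $\omega\in G_R'$ and a maximizer $g_*$ for $\omega$. The set $U=\{u:\omega+uh_J\in G_R'\}$ lies in $[-s,s]$. Let
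\[\F_*=\{f\in\F:\ \Gamma(f,\omega+uh_J)\le\tau\mbox{ for some }|u|\le2s\}.\]
This subfamily contains all maximizers for all $|u|\le2s$.

For $f\in\F_*$ let $D_f=\|w_f'-w_{g_*}'\|_{I(\omega)^{4s}}$. The function $\varphi$ of (\ref{slopes}), with $g=g_*$, equals $-\Gamma(f,\omega)$ at zero and is at least $-\tau$ somewhere in $[-2s,2s]$. Hence $\Gamma(f,\omega)\le\tau+C\eta s^2D_f=\tau(1+CD_f/D_0)$. By (\ref{weak}),
\[D_f/D_0\le C\big(1+(D_f/D_0)^\kappa\big),\]
so $D_f\le CD_0$. Therefore Lemma \ref{line} applies to $\F_*$ with $K=C\eta D_0$.

Now let $f\notin\F_*$ and $u\in U$. Let $g$ be a maximizer for $\tilde\omega=\omega+uh_J$, and note that $\tilde\Gamma:=\Gamma(f,\tilde\omega)>\tau$. Apply (\ref{slopes}) at the path $\tilde\omega$, and (\ref{weak}) with $\lambda=0$. Since $2\kappa<1$,
\[\frac{(\partial_{h_J}L(f,\tilde\omega)-\partial_{h_J}L(g,\tilde\omega))^2}{\tilde\Gamma}\le C\eta^2s^2\tilde\Gamma^{2\kappa-1}\le C\eta^2s^2\tau^{2\kappa-1}=C\eta D_0.\]
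It follows that $\{u\in U:\Lambda_J(\omega+uh_J)>z\}$ has measure at most $C\eta D_0s/z$. For $z>C\eta D_0$ this is Lemma \ref{line}, and for smaller $z$ it follows from $U\subset[-s,s]$. Multiplying by $C\eta^{-1/2}$ and summing over $J$, we find
\begin{equation}\label{tail}
\sum_{J\in{\cal D}_j}\Pb(G_R',\ \Lambda_J>z)\le m_j/z,\qquad m_j:=Cj^3\eta_j^{2\beta}.
\end{equation}

{\em Step 3: summation over scales.} Let $p=21/10$ and $z_j=j^2m_j$. By (\ref{tail}),
\[\E\Big[1_{G_R'}\sum_{J\in{\cal D}_j}(\Lambda_J\wedge z_j)^{p/2}\Big]\le\frac p2\,m_j\int_0^{z_j}z^{p/2-2}dz=Cj^{-2}z_j^{p/2}.\]
By Markov's inequality and the Borel--Cantelli lemma, a.s.\ on $G_R'$ the truncated sum is less than $z_j^{p/2}$ for all large $j$. In that case no term is truncated, and (\ref{Aj}) gives
\[\|A_j-A_{j-1}\|_{L^p[0,T]}\le\eta_j^{1/p-1}z_j^{1/2}\sqrt\Gamma\le Cj^{5/2}\eta_j^{1/105}\sqrt\Gamma.\]
This is summable, and the finitely many remaining $\Lambda_J$ are finite. Hence $\|w\circ\omega\|_{L^p[0,T]}\le C(\omega)\sqrt\Gamma$. Since $q/(p-q)<1$, H\"older's inequality and Lemma \ref{loct} give
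\[\int_I|w|^q\le\Big(\int_I|w|^p{\cal L}\Big)^{q/p}\Big(\int_I{\cal L}^{-q/(p-q)}\Big)^{1-q/p}\le C(\omega)\Gamma^{q/2}.\]
Finiteness of $\Lambda_h$ for $h_t=t$ now gives $|(f-g)(\omega_T)|\le C(\omega)\sqrt\Gamma$. Finally, apply Lemma \ref{ode} with $v=f-g$ and $m=(f+g)/2$. Then $Pv=V_f-V_g$, and the last term in the lemma equals $\Gamma\le C(\omega)\sqrt\Gamma$.\qed

{\em Proof of Theorem \ref{core} (ii).} By (i), we have $0\le\Phi_\varepsilon(a)\le C\|a\|^2$, and the maximum may be restricted to those $f$ with $\Gamma(f,\omega)\le C\|a\|^2\varepsilon^2$. Therefore
\[|\Phi_\varepsilon(a)-\Phi_\varepsilon(a')|\le C(\|a\|+\|a'\|)\|a-a'\|,\]
and it suffices to prove convergence to a quadratic form on a dense subspace.

For each $N$, the function $u\mapsto\max_fL(f,\omega+\sum_{i=1}^Nu_it^i)$ on $\R^N$ becomes convex after adding $C|u|^2$. By Alexandrov's theorem (\cite{EG}, Section 6.4), it has a second-order Taylor expansion at Lebesgue almost every point. Split Brownian motion into its Cameron--Martin projection onto these polynomials and an independent remainder. Fubini's theorem then shows that, for almost every $\omega$, the expansion exists at $u=0$ for all $N$.

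The smooth function $L(g,\cdot)$ touches the maximum from below at $\omega$, so their expansions agree to first order. Hence there is a quadratic form $Q$ on the polynomials $h$ with $h_0=0$ such that
\begin{equation}\label{alex}
\varepsilon^{-2}\max_f\big\{L(f,\omega+\varepsilon h)-L(g,\omega+\varepsilon h)\big\}\to Q(h).
\end{equation}

Put $Pv=v'/2+gv$ and
\begin{align*}
a_h(v)&=v(\omega_T)h_T-\int_0^T(Pv)'(\omega_t)h_t\,dt,\\
a_*(v)&=\int_{\omega_0}^{\omega_T}v\,dy-\int_0^TPv(\omega_t)\,dt.
\end{align*}
These functionals are continuous on $W^{2,q}(I)$ because ${\cal L}$ is bounded. For $v=f-g$ we have $V_f-V_g=Pv+v^2/2$. So (i) gives, uniformly in $f$,
\[a_*(v)=O(\Gamma),\qquad\partial_hL(f,\omega)-\partial_hL(g,\omega)=a_h(v)+O(\Gamma).\]
By Taylor's formula, for fixed $h$ and $c\in\R$, the left side of (\ref{alex}) is the maximum over $f$ of
\[\varepsilon^{-1}(a_h+ca_*)(v)-\varepsilon^{-2}\Gamma+O(\Gamma/\varepsilon)+O\big(\|v\|_{C^3(I^{\varepsilon\|h\|_\infty})}\big).\]
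The last term is bounded. Hence, for small $\varepsilon$, this maximum too may be restricted to $\Gamma\le C\varepsilon^2$. On that set both error terms tend to zero uniformly; for the second one this follows from (i) and compactness of $\F$ in $C^3(I^1)$. Thus $\Phi_\varepsilon(a_h+ca_*)\to Q(h)$, and the limit is a quadratic form on the space of the functionals $a_h+ca_*$.

By reflexivity, this space is dense if no nonzero $v\in W^{2,q}(I)$ is annihilated by all of it. If all $a_h(v)$ vanish, the Weierstrass theorem gives $v(\omega_T)=0$ and $(Pv)'(\omega_t)=0$ for a.e.\ $t$. By Lemma \ref{loct}, $(Pv)'=0$ a.e.\ on $I$. If also $a_*(v)=0$, then $v=0$ by Lemma \ref{ode}.\qed

\subsection{\em Fixed maximal observational time case}

Let $\Psi'=1/(\sqrt\sigma b)$, $Y=\Psi(X)$, and
\[f_\mu=\Big(\frac\mu{\sqrt\sigma b}-\frac{\sqrt\sigma}2b'\Big)\circ\Psi^{-1},\qquad f_0=f_{\mu_0}.\]
It\^o's formula gives $dY_t=f_0(Y_t)\,dt+dW_t$ and
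\begin{equation}\label{lamp}
\ell_T(\mu)-\ell_T(\tilde\mu)=\sigma\big(L(f_\mu,Y)-L(f_{\tilde\mu},Y)\big).
\end{equation}

{\em Proof of Theorem \ref{structure}.} Let $K\subset\Psi(E)$ be a compact interval. Multiply all $f_\mu$ by a smooth function that has compact support in $\Psi(E)$ and equals one on $K$. By {\sc (H2a)} and the Arzel\`a--Ascoli theorem, this gives a family $\F$ as in Theorem \ref{core}. By Girsanov's theorem, the law of $Y$, restricted to paths in the interior of $K$, is absolutely continuous with respect to Wiener measure. The map $\mu\mapsto f_\mu$ is an affine isomorphism of $\B$ onto $W^{2,q}(I(Y))$.

Let $K$ increase to $\Psi(E)$. Theorem \ref{core} and (\ref{lamp}) give (i). They also show that
\[\Phi_\varepsilon(a):=\max_{\mu\in\M}\big\{\varepsilon^{-1}a(\mu-\hat\mu_T)-\varepsilon^{-2}(\ell_T(\hat\mu_T)-\ell_T(\mu))\big\}\]
converges to a bounded nonnegative quadratic form on $\B^*$. As $\B$ is reflexive, the formula
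\begin{equation}\label{Hdef}
\tfrac12\,a(Ha)=\lim_{\varepsilon\downarrow0}\Phi_\varepsilon(a)
\end{equation}
defines a symmetric operator $H:\B^*\to\B$, and shows that it is measurable.

In the situation of (ii), put $v_n=(\mu_n-\hat\mu_T)/\varepsilon_n$. Comparing $\mu_n$ with $\hat\mu_T$ and using (i), we see that $(v_n)$ is bounded in $\B$. The maximizers defining $\Phi_{\varepsilon_n}(a)$ are likewise within $O(\varepsilon_n)$ of $\hat\mu_T$. Comparing $\mu_n$ with them, we see that $\mu_n$ attains $\Phi_{\varepsilon_n}(a)$ up to $o(1)$. Hence, for every $a'\in\B^*$,
\[\Phi_{\varepsilon_n}(a+a')\ge\Phi_{\varepsilon_n}(a)+a'(v_n)-o(1).\]
Every weak limit point $v$ of $(v_n)$ thus satisfies $a'(v)\le a'(Ha)+\frac12a'(Ha')$ for all $a'$. This forces $v=Ha$. Weak convergence in $\B$ implies convergence in $C^1(I_T)$.\qed

Let $\Sb=W^{1.52,2}(\R)$, a Hilbert space of $C^1$ functions. Define random elements of $\Sb^*$ by
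\begin{align*}
e_n(u)&=\sum_iu(X_{t_i})\Delta_iX-S_T(u),&r_n(u)&=\int_0^T\big(u(X_{\ut})-u(X_t)\big)dt,\\
e_n^*(u)&=\hat\sigma_n\sqrt{\frac\delta2}\sum_i(b^2u')(X_{t_i})\Delta_iW',&e(u)&=\frac\sigma{\sqrt2}\int_0^T(b^2u')(X_t)\,dW'_t.
\end{align*}
The next lemma replaces the Fourier expansion in the parameter used in \cite{H} by a Sobolev embedding in the state variable.

\begin{lemma}\label{disc}
Assume {\sc (H1a)} and $\delta\to0$. In $\Sb^*$, the sequence $\delta^{-1/2}e_n$ is tight and $\delta^{-1/2}r_n\to0$ in probability. For equidistant subdivisions, $\delta^{-1/2}e_n\to e$ stably in law and $\delta^{-1/2}e_n^*\to e$ in probability.
\end{lemma}

{\em Proof of Theorem \ref{fixed}.} Since $2-1/q>1.52-1/2$, the space $W^{2,q}(\R)$ is embedded in $\Sb$. Rescaling a fixed extension operator for $[0,1]$ gives a bounded extension operator ${\rm Ext}:\B\to\Sb$ that depends measurably on $I_T$. Define ${\cal T}:\Sb^*\to\B^*$ by $({\cal T}\tilde e)(v)=\tilde e({\rm Ext}(v/b^2))$. Then $\xi_n={\cal T}e_n$, and ${\cal T}e$ is the announced version of $\xi$. Moreover $\ell_{n,T}=\ell_T+\xi_n+R_n$, where $R_n(\mu)=-\frac12({\cal T}r_n)(\mu^2)$ satisfies
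\[|R_n(\mu)-R_n(\hat\mu_T)|\le C(\omega)\|r_n\|\,\|\mu-\hat\mu_T\|_\B.\]
Since $\ell_{n,T}(\hat\mu_{n,T})\ge\ell_{n,T}(\hat\mu_T)$, Theorem \ref{structure} (i) gives
\[\|\hat\mu_{n,T}-\hat\mu_T\|_\B\le C(\omega)(\|e_n\|+\|r_n\|)=O_\Pb(\sqrt\delta).\]

Given $\epsilon>0$, choose a compact set ${\cal C}\subset\Sb^*$ and numbers $\gamma_n\to0$ such that the events
\[\Omega_n=\{\delta^{-1/2}e_n\in{\cal C},\ \|r_n\|\le\gamma_n\sqrt\delta\}\]
have probability at least $1-\epsilon$ for large $n$. Fix a path for which Theorem \ref{structure} holds. Any sequence of indices for which $\Omega_n$ occurs has a subsequence along which $\delta^{-1/2}\xi_n$ converges in $\B^*$. Part (ii) of that theorem, with $\varepsilon_n=\sqrt\delta$, therefore gives
\[1_{\Omega_n}\,\delta^{-1/2}\|\hat\mu_{n,T}-\hat\mu_T-H\xi_n\|_{C^1(I_T)}\to0\quad\mbox{a.s.}\]
This proves (i).

The operator $H{\cal T}$ is a random element of the separable space of compact operators from $\Sb^*$ to $C^1[0,1]$, and it is determined by $X$. So (ii) follows from (i), Lemma \ref{disc} and the continuous mapping theorem.

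For (iii) take $Z_i=\Delta_iW'/\sqrt\delta$. The criterion (\ref{boot}) is then $\ell_T+{\cal T}(e_n+e_n^*)+R_n$, and the argument for (i) applies to it. Subtract the two expansions. Because $H$ is linear,
\[\delta^{-1/2}(\hat\mu^*_{n,T}-\hat\mu_{n,T})=\delta^{-1/2}H{\cal T}e_n^*+o_\Pb(1)\to H\xi\]
in probability. This implies the convergence of the conditional laws.\qed

\subsection{\em Ergodic case}

We keep the transformation $Y=\Psi(X)$ and write $w_\mu=w_{f_\mu}$. On compact subsets of $\Psi(E)$, the function $w_\mu-w_{\tilde\mu}$ and its derivative are bounded by $C\|\mu-\tilde\mu\|$. The next two lemmas assume {\sc (H1b-3b)}.

\begin{lemma}\label{ergb}
Let $T\to\infty$ and $\delta\le1$. The Lipschitz constant of $\ell_{n,T}-\ell_T$ on $\M$ is $O_\Pb(T\delta+\sqrt{T\delta})$. Moreover, there are $c>0$ and random variables $M_T=O_\Pb(1)$ such that, with probability tending to one,
\begin{equation}\label{quad}
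\ell_T(\mu)-\ell_T(\mu_0)\le M_T\sqrt T\|\mu-\mu_0\|-cT\|\mu-\mu_0\|^2\quad\mbox{for all }\mu\in\M.
\end{equation}
\end{lemma}

\begin{lemma}\label{points}
There are points $y_1,\dots,y_m\in\Psi(E)$ and $c_0>0$ such that $\max_l|(w_\mu-w_{\tilde\mu})(y_l)|\ge c_0\|\mu-\tilde\mu\|$ for all $\mu,\tilde\mu\in\M$ in some neighborhood of $\mu_0$.
\end{lemma}

{\em Proof of Theorem \ref{erg}.} We show that for every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $T$, with probability at least $1-\epsilon$,
\begin{equation}\label{growth}
\ell_T(\hat\mu_T)-\ell_T(\mu)\ge c_\epsilon T\|\mu-\hat\mu_T\|^2\quad\mbox{for all }\mu\in\M.
\end{equation}
Taking $\mu=\hat\mu_{n,T}$ and using the Lipschitz bound of Lemma \ref{ergb} then proves the theorem.

Choose $M$ so that, for large $T$, both (\ref{quad}) and $M_T\le cM/2$ hold with probability at least $1-\epsilon/2$. Put $\M_T=\{\mu\in\M:\|\mu-\mu_0\|\le M/\sqrt T\}$. On this event $\|\hat\mu_T-\mu_0\|\le M/(2\sqrt T)$, and for $\mu\notin\M_T$ the left side of (\ref{growth}) is at least
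\[cT\|\mu-\mu_0\|^2/2\ge cT\|\mu-\hat\mu_T\|^2/8.\]
It remains to treat $\M_T$.

Choose $r>0$ so that each interval $[y_l-3r,y_l+3r]$ lies in $\Psi(E)$ and $w_\mu-w_{\tilde\mu}$ has oscillation at most $c_0\|\mu-\tilde\mu\|/2$ on it. Fix $y=y_l$. For $0\le i<\lfloor T\rfloor$ let $h_i$ be the symmetric tent of height one on the block $[i,i+1]$, and put
\[\zeta_i=Y_{i+1/2}-(Y_i+Y_{i+1})/2,\qquad Y^\circ=Y-\sum_i\zeta_ih_i.\]
With respect to Wiener measure, $Y$ has density $\exp L(f_0,\cdot)$ on the paths that stay in $\Psi(E)$, and zero elsewhere. So, given $Y^\circ$, the $\zeta_i$ are independent, with densities proportional to
\[p_i(z)=\exp\Big(-2z^2-\int_i^{i+1}V_{f_0}(Y^\circ_t+zh_i(t))\,dt\Big),\]
where $p_i(z)=0$ if the path leaves $\Psi(E)$. Call a block eligible if $|Y^\circ-y|\le r$ on it. For eligible blocks, $p_i$ lies between two fixed positive constants on $[-r,r]$.

We now use Nummelin's splitting device \cite{N}. Let $\chi(z)=r^{-1}\cos^2(\pi z/2r)$ on $[-r,r]$ and $\chi=0$ elsewhere. This density has finite Fisher information. Given $Y$, select each eligible block independently with probability $c_1\chi(\zeta_i)/p_i(\zeta_i)$, where the constant $c_1>0$ makes this at most one. Let $\Sigma$ be the set of selected blocks and $N=|\Sigma|$. Given $Y^\circ$, $\Sigma$ and $(\zeta_i)_{i\notin\Sigma}$, the variables $(\zeta_i)_{i\in\Sigma}$ are independent with density $\chi$.

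A block on which $|Y-y|\le r/4$ is selected with probability bounded away from zero. By the ergodic theorem such blocks have positive limiting frequency. Hence $N\ge c_2T$ with probability tending to one, for some $c_2>0$.

Condition as above, with $N\ge c_2T$. Let $u=N^{-1/2}\sum_\Sigma\zeta_i$, and let $\zeta^\perp$ be the component of $(\zeta_i)_{i\in\Sigma}$ orthogonal to $(1,\dots,1)$. Varying $u$ moves the path in the direction $h=N^{-1/2}\sum_\Sigma h_i$. Let $p$ be the conditional density of $u$ given $\zeta^\perp$. If $T$ is large and $u$ is within distance $3$ of the support of $p$, the path stays within $3r$ of $y$ on the selected blocks. For such $u$ and $\mu\in\M_T$, the first two $u$-derivatives of $L(f_\mu,\cdot)-L(f_0,\cdot)$ are therefore bounded by $CM$.

Define $\Lambda_h$ as before, now for the family $\M_T$. Apply Lemma \ref{line} with $s=1$ on each interval $[2j-1,2j+1]$ that meets the support of $p$. The suprema of $p$ over these intervals add up to at most $1+\int|p'|$. Averaging over $\zeta^\perp$,
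\[\E\int|p'|=\E\Big|N^{-1/2}\sum_{i\in\Sigma}\frac{\chi'}\chi(\zeta_i)\Big|\le\Big(\int\frac{\chi'^2}\chi\Big)^{1/2}.\]
Thus $\Pb(\Lambda_h>z,\ N\ge c_2T)\le CM/z$, uniformly in large $T$.

Do this for each of the points $y_l$. For large $z$ and $T$, with probability at least $1-\epsilon/2$ we have $\Lambda_h\le z$ and $N\ge c_2T$ for all $l$. Intersect with the earlier event, on which $\hat\mu_T\in\M_T$. For $\mu\in\M_T$, choose $l$ by Lemma \ref{points} with $\tilde\mu=\hat\mu_T$. Since $\int h_i=1/2$, formula (\ref{dh}) and the choice of $r$ give
\[|\partial_hL(f_\mu,Y)-\partial_hL(f_{\hat\mu_T},Y)|\ge c_0\sqrt N\,\|\mu-\hat\mu_T\|/4.\]
Together with $\Lambda_h\le z$ and (\ref{lamp}), this proves (\ref{growth}).\qed

\begin{center}{\footnotesize APPENDIX}\end{center}

{\small
{\em Proof of Lemma \ref{line}.} We may assume $z\ge12K$, since otherwise the bound is trivial. Add $Ku^2/2$ to all the functions. This leaves $\Lambda$ unchanged and makes them convex, with slopes bounded by $3Ks$. Then $\psi''$ is a measure of mass at most $6Ks$ on $(-2s,2s)$. By the Hardy--Littlewood maximal inequality, outside a set of measure $CKs/z$ we have $\psi''([u-r,u+r])\le zr/2$ for all $0<r<s$.

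At such a point $\psi$ is differentiable, $\varphi_g'(u)=\psi'(u)$ whenever $\varphi_g(u)=\psi(u)$, and
\[\varphi_f(u)+\varphi_f'(u)r\le\psi(u+r)\le\psi(u)+\psi'(u)r+zr^2/4,\qquad|r|\le s.\]
Put $d=\varphi_f'(u)-\psi'(u)$. The choice $r=2d/z$ is allowed because $|d|\le6Ks$. It gives $d^2\le z(\psi(u)-\varphi_f(u))$.\qed

{\em Proof of Lemma \ref{interp}.} Any $x\in I^\lambda$ lies in an interval of length $2\lambda$ that contains a subinterval of $I$ of length $\lambda$. On the former, $w$ differs from its Taylor polynomial $P$ of degree seven at $x$ by at most $C\lambda^8\|w^{(8)}\|_\infty$. By scaling and equivalence of norms on polynomials, $\lambda|P'(x)|$ is at most $C$ times the supremum of $|P|$ over the subinterval. Finally $P'(x)=w'(x)$.\qed

{\em Proof of Lemma \ref{loct}.} The local time is continuous with compact support. For fixed $y$ it is a.s.\ positive on $\{y\in I\}$, and it has the law of $(\sqrt T|Z|-|y-\omega_0|)^+$ with $Z$ standard normal. These facts follow from L\'evy's theorem and the strong Markov property (\cite{RY}, Chapter VI). Hence $\E[{\cal L}(y)^{-r};\,y\in I]\le C\exp(-(y-\omega_0)^2/2T)$. Now use Fubini's theorem.\qed

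{\em Proof of Lemma \ref{ode}.} Put $c=Pv(\omega_T)$ and $d=\|(Pv)'\|_{L^q(I)}+|v(\omega_T)|$. Then $\|Pv-c\|_I\le Cd$. Solving the linear equation $v'+2mv=2Pv$ gives $\|v-cv_1\|_I\le Cd$, where
\[v_1(x)=2\int_{\omega_T}^x\exp\Big(-2\int_y^xm\Big)dy.\]
The function $v_1$ has the sign of $x-\omega_T$. Therefore $\int_{\omega_0}^{\omega_T}v_1\le0$, whichever endpoint is larger. Since
\[\int_{\omega_0}^{\omega_T}v-\int_0^TPv(\omega_t)\,dt=c\Big(\int_{\omega_0}^{\omega_T}v_1-T\Big)+O(d),\]
$T|c|$ is at most the absolute value of the left side plus $Cd$. This bounds $v$ and $Pv$ uniformly. The identities $v'=2Pv-2mv$ and $v''=2(Pv)'-2(mv)'$ finish the proof.\qed

{\em Proof of Lemma \ref{disc}.} By stopping, we may assume that $X$ stays in a compact interval $K$ and has bounded coefficients. Let ${\rm ev}_x$ denote evaluation at $x$. The map $x\mapsto{\rm ev}_x$ is Lipschitz into the Hilbert space $W^{-1.51,2}(\R)$. In this space
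\[e_n=\int_0^T({\rm ev}_{X_{\ut}}-{\rm ev}_{X_t})\,dX_t,\qquad r_n=\int_0^T({\rm ev}_{X_{\ut}}-{\rm ev}_{X_t})\,dt,\]
as one checks on a countable dense set of test functions. By the It\^o isometry, both have second moments at most $C\delta$. Bounded subsets of $W^{-1.51,2}(\R)$ consisting of distributions supported in $K$ are relatively compact in $\Sb^*$. Hence $\delta^{-1/2}e_n$ and $\delta^{-1/2}r_n$ are tight in $\Sb^*$, and it is enough to identify their limits on smooth test functions $u$.

First, $r_n(u)=-\int_0^T(\bar t-t)\,du(X_t)=O_\Pb(\delta)$. Next we use the following known result (\cite{Ro}; \cite{JP}, Section 5). Let $U^0,\dots,U^k$ be It\^o processes driven by $W$, with bounded coefficients and with diffusion coefficients $\alpha^0,\dots,\alpha^k$. For equidistant subdivisions, the variables $\delta^{-1/2}\int_0^T(U^i_t-U^i_{\ut})\,dU^0_t$ converge jointly and stably to $2^{-1/2}\int_0^T\alpha^i_t\alpha^0_t\,dW'_t$. Take $U^0=X$ and $U^i=u_i(X)$, and replace $W'$ by $-W'$. This identifies the limit $e$.

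Finally, $x\mapsto(u\mapsto b^2(x)u'(x))$ is continuous into $\Sb^*$. The isometry, conditionally on $X$, and consistency of $\hat\sigma_n$ give $\delta^{-1/2}e_n^*\to e$ in probability.\qed

{\em Proof of Lemma \ref{ergb}.} Put $U_t=(k/b^2)(X_t)$, $m_t=\mu_0(X_t)$ and $Q_t=k(X_t)\otimes U_t$, the last with the Hilbert--Schmidt norm. Then
\[(\ell_T-\ell_{n,T})(\mu)=\Big\langle\mu,\int_0^T(U_t-U_{\ut})\,dX_t\Big\rangle-\frac12\Big\langle\mu\otimes\mu,\int_0^T(Q_t-Q_{\ut})\,dt\Big\rangle.\]
By {\sc (H2b)}, the processes $k(X)$, $U$, $m$ and their It\^o coefficients are bounded in $L^4$. Hence the It\^o coefficients of $Q$ and $mU$ are bounded in $L^2$. For $Z=Q$ or $Z=mU$, the integral $\int_0^T(Z_t-Z_{\ut})\,dt=\int_0^T(\bar t-t)\,dZ_t$ thus has $L^2$ norm at most $CT\delta$ when $T\ge1$. The same is true of $\int_0^TU_{\ut}(m_t-m_{\ut})\,dt=\int_0^T(\bar t-t)U_{\ut}\,dm_t$.

Since $(U_t-U_{\ut})m_t=(mU)_t-(mU)_{\ut}-U_{\ut}(m_t-m_{\ut})$, only the term $\sqrt\sigma\int_0^T(U_t-U_{\ut})b(X_t)\,dW_t$ remains. Its second moment is at most $CT\delta$, because $\E\|U_t-U_{\ut}\|^4\le C\delta^2$. As $\M$ is bounded, the first claim follows.

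For $v=\mu-\mu_0$ we have
\[\ell_T(\mu)-\ell_T(\mu_0)=\sqrt\sigma\Big\langle v,\int_0^T(k/b)(X_t)\,dW_t\Big\rangle-\frac12\Big\langle v\otimes v,\int_0^TQ_t\,dt\Big\rangle.\]
The stochastic integral has norm $O_\Pb(\sqrt T)$. By {\sc (H2b)}, the ergodic theorem and Fatou's lemma, $\|k\|/b\in L^2(\pi)$. So $T^{-1}\int_0^TQ_t\,dt$ converges a.s.\ in norm to $\int b^{-2}k\otimes k\,d\pi$, and {\sc (H3b)} gives (\ref{quad}).\qed

{\em Proof of Lemma \ref{points}.} Suppose the claim is false, and let $(y_l)$ be dense in $\Psi(E)$. Then there are $\mu_n\ne\tilde\mu_n$ in $\M$, both tending to $\mu_0$, with
\[\max_{l\le n}|(w_{\mu_n}-w_{\tilde\mu_n})(y_l)|\le\|\mu_n-\tilde\mu_n\|/n.\]
Along a subsequence, $v_n=(\mu_n-\tilde\mu_n)/\|\mu_n-\tilde\mu_n\|$ converges weakly in $\V$, and hence in $C^3(E)$, to some $v$. By dominated convergence $v_n/b\to v/b$ in $L^2(\pi)$. So $v\ne0$ by {\sc (H3b)}.

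Let $u=(v/b)\circ\Psi^{-1}$, and let $\rho\propto\exp(2\int f_0)$ be the invariant density of $Y$. In the limit we get $(u'/2+f_0u)'=0$. Hence $(\rho u)'$ is a constant multiple of $\rho$, and $\rho u$ is monotone. Also $\int(\rho u)^2/\rho<\infty$, while $\int1/\rho$ diverges at both ends of $\Psi(E)$ by recurrence. So $\rho u$ tends to zero at both ends, and therefore vanishes identically. This contradicts $v\ne0$.\qed
}

\begin{thebibliography}{99}\footnotesize
\bibitem{A} E. Asplund, Differentiability of the metric projection in finite-dimensional Euclidean space, {\em Proc. Amer. Math. Soc.} 38 (1973), 218--219.
\bibitem{C} G. Cox, Almost sure uniqueness of a global minimum without convexity, {\em Ann. Statist.} 48 (2020), 584--606.
\bibitem{DFM} J. Diehl, P. Friz and H. Mai, Pathwise stability of likelihood estimators for diffusions via rough paths, {\em Ann. Appl. Probab.} 26 (2016), 2169--2192.
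\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, {\em Proc. Amer. Math. Soc.} 139 (2011), 2519--2527.
\bibitem{EG} L. C. Evans and R. F. Gariepy, {\em Measure Theory and Fine Properties of Functions}, CRC Press, 1992.
\bibitem{FZ} D. Florens-Zmirou, Approximate discrete-time schemes for statistics of diffusion processes, {\em Statistics} 20 (1989), 547--557.
\bibitem{H} M. Huzak, Estimating a class of diffusions from discrete observations via approximate maximum likelihood method, {\em Statistics} 52 (2018), 239--272; arXiv:1607.06699.
\bibitem{HLV} M. Huzak, S. Lubura Strunjak and A. Vlahek \v{S}trok, An approximate maximum likelihood estimator of drift parameters in a multidimensional diffusion model, {\em Glas. Mat.} 59 (2024), 213--258.
\bibitem{JP} J. Jacod and P. Protter, Asymptotic error distributions for the Euler method for stochastic differential equations, {\em Ann. Probab.} 26 (1998), 267--307.
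\bibitem{JYW} Z. Jin, Z. Ying and L. J. Wei, A simple resampling method by perturbing the minimand, {\em Biometrika} 88 (2001), 381--390.
\bibitem{K} M. Kessler, Estimation of an ergodic diffusion from discrete observations, {\em Scand. J. Statist.} 24 (1997), 211--229.
\bibitem{KP} J. Kim and D. Pollard, Cube root asymptotics, {\em Ann. Statist.} 18 (1990), 191--219.
\bibitem{LB} A. Le Breton, On continuous and discrete sampling for parameter estimation in diffusion type processes, {\em Math. Programming Stud.} 5 (1976), 124--144.
\bibitem{LH} S. Lubura Strunjak and M. Huzak, Local asymptotic mixed normality of approximate maximum likelihood estimator of drift parameters in diffusion model, {\em Glas. Mat.} 52 (2017), 377--410.
\bibitem{N} E. Nummelin, A splitting technique for Harris recurrent Markov chains, {\em Z. Wahrsch. Verw. Gebiete} 43 (1978), 309--318.
\bibitem{RY} D. Revuz and M. Yor, {\em Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
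\bibitem{Ro} H. Rootz\'en, Limit distributions for the error in approximations of stochastic integrals, {\em Ann. Probab.} 8 (1980), 241--251.
\end{thebibliography}

\end{document}
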